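# A Short Proof of the Regret and Equilibrium Rates for Price Competition with $s$-Concave Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Bracale, Banerjee, Sun and Shi analyze $N$ sellers who learn $s$-concave single-index demands by least squares and then best-respond to one another. Their main theorem gives regret $\widetilde O(T^{5/7})$ and convergence to the Nash equilibrium at rate $\widetilde O(T^{-1/7})$. We give a short, self-contained proof for the same policy, assumptions and rates. Its core is a deterministic supremum-norm bound for the shape-constrained estimator, obtained by raising the fit with a trapezoid and then cutting it with a line. The argument uses only sums of errors over intervals, so an estimated index needs no separate theory. The original model leaves open how exploration prices outside its domain are treated. We fix a convention, and show that under the natural alternative the theorem holds except in one boundary configuration, where its regret bound can fail.

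## 1 Introduction

A seller in a competitive market has to learn how demand reacts to every posted price while seeing only their own sales. Bracale et al. (2025a), henceforth BBSS, study this problem when the mean demand of seller $i$ is $\psi_i(\langle\theta_i,\mathbf p\rangle)$, with both $\theta_i$ and $\psi_i$ unknown. Their policy explores, estimates $\theta_i$ by linear regression, fits $\psi_i$ under shape constraints, and then plays estimated best responses.

Most of their proof goes into a uniform error bound for the fitted link. They compute the regression function given the *estimated* index and argue that it inherits the shape of $\psi_i$. They then use a maximal inequality over piecewise linear functions, together with a perturbation with up to six knots quoted from Dümbgen et al. (2004). Our proof needs none of these steps.

**The Role of Shape Constraints in This Proof.** After a known transformation, the true link $\phi$ and its estimate $\widehat\phi$ are concave. Let $M$ be the larger of the target accuracy and the maximal overshoot of $\widehat\phi$. The function $\phi-\widehat\phi+M$ is nonnegative, and it is concave between consecutive knots of $\widehat\phi$. If it is large on an interval, it therefore dominates a large trapezoid. Raising the fit along that trapezoid shows that the undershoot is $O(M)$. The highest overshoot then cannot be a narrow spike, and cutting it off with a line shows that $M$ is at the noise level.

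## 2 Related Literature and Contributions

**Price Competition with Demand Learning.** Li et al. (2024) treat linear demand. Bracale et al. (2025b) obtain $\widetilde O(\sqrt T)$ regret with a different policy when the link is known. The model, policy and main theorem below are those of BBSS. So is the plan of passing from uniform estimation to equilibrium through strong concavity and contraction.

**Monotone Single-Index Models.** Linear regression recovers the direction of the index under a Gaussian design (Brillinger, 1983). We need only a first-moment version of this fact.

**Uniform Rates under Shape Constraints.** Testing a convex least-squares fit against feasible perturbations is an established method (Groeneboom et al., 2001). The closest work is Dümbgen et al. (2004), who prove the rate $(\log n/n)^{2/5}$ for concave regression and also discuss monotonicity and range constraints. We take from them the first-order inequality, and the use of tangent lines to spread a pointwise error over an interval. Their perturbation must agree in sign with the estimation error throughout its support, which calls for a case-by-case construction. Shifting the error by $M$ removes that requirement.

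Schmidt-Hieber and Zamolodtchikov (2024) use a competitor lying between the fit and the truth in Lipschitz regression, and our cut is of this kind. Peng (2026) develops a general perturbation framework that treats misspecification as a bias term, with applications to Lipschitz, linear and neural network estimators. Controlling noise through interval sums is standard in isotonic regression (Mösching and Dümbgen, 2020).

### 2.1 Summary of Key Contributions

**A two-step uniform bound.** Lemma C.1 handles the nonlinear link, the monotonicity constraint and the range constraint in one argument.

**No surrogate link.** The index error is simply added to the noise. No preservation of $s$-concavity under averaging is needed.

**Binding price constraints.** The regret argument does not require the marginal revenue to vanish at a best response.

Appendices A–E contain the whole proof. Appendix F only examines the alternative domain convention.

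**General Notation.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on the bounds in the assumptions, $s_i$, $\sigma_i$, $\|\mathbf m\|$, $(1-L_\Gamma)^{-1}$ and the size of the price box (see Remark 5.5). They never depend on $T$ or $t$. The norm $\|\cdot\|$ is the Euclidean or operator norm. A function is *unimodal* if its superlevel sets are intervals.

## 3 Problem Formulation

Seller $i\in\{1,\dots,N\}$ has the price interval $\mathcal P_i=[\underline p_i,\bar p_i]\subset[0,\infty)$. Put $\mathcal P=\prod_i\mathcal P_i$, $p_{\max}=(\sum_i\bar p_i^2)^{1/2}$ and $\mathcal U=[-p_{\max},p_{\max}]$. In period $t$ the price vector $\mathbf p^{(t)}$ is public, and seller $i$ privately observes
$$
y_i^{(t)}=\psi_i(\langle\theta_i,\mathbf p^{(t)}\rangle)+\varepsilon_i^{(t)},\qquad \langle\theta_i,\mathbf p\rangle=-\beta_ip_i+\langle\gamma_i,\mathbf p_{-i}\rangle .
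$$
The noises are centered, $\sigma_i$-sub-Gaussian, i.i.d. over time and independent of the exploration prices. They may be dependent across sellers.

**Individual Regret.** With $\operatorname{rev}_i(p_i\mid\mathbf p_{-i})=p_i\psi_i(\langle\theta_i,\mathbf p\rangle)$, define
$$
\operatorname{Reg}_i(T)=\mathbb E\sum_{t=1}^T\Big[\max_{q\in\mathcal P_i}\operatorname{rev}_i(q\mid\mathbf p^{(t)}_{-i})-\operatorname{rev}_i(p_i^{(t)}\mid\mathbf p^{(t)}_{-i})\Big].
$$

**Nash Equilibrium.** For $\mathbf p\in\mathcal P$, let $\Gamma_i(\mathbf p_{-i})$ maximize $\operatorname{rev}_i(\cdot\mid\mathbf p_{-i})$ over $\mathcal P_i$. An equilibrium is a fixed point $\mathbf p^*$ of $\Gamma=(\Gamma_i)_i$.

### 3.1 Main Assumptions

The following are the assumptions of BBSS, imposed for every $i$.

**Assumption 3.1.** We have $\|\theta_i\|=1$ and $\beta_i\ge\underline\beta_i>0$. The link $\psi_i\in C^2(\mathcal U)$ takes values in a known interval $[\underline B_i,\bar B_i]\subset(0,\infty)$. Its derivative lies between two positive constants, and $|\psi_i''|$ is bounded.

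**Assumption 3.2.** For some $\mu_i>0$ and all $\mathbf p\in\mathcal P$, the function $\operatorname{rev}_i(\cdot\mid\mathbf p_{-i})$ is $\mu_i$-strongly concave on $\mathcal P_i$.

**Assumption 3.3.** The virtual valuation $\varphi_i(u)=u+\psi_i(u)/\psi_i'(u)$ satisfies $\varphi_i'\ge c_i$ for a known $c_i>0$.

**Assumption 3.4.** With $g_i(v)=v-\varphi_i^{-1}(v)$ on $\varphi_i(\mathcal U)$, we have $L_\Gamma:=\max_i\|g_i'\|_\infty\|\gamma_i\|_1/\beta_i<1$.

Let $d_s(y)$ be $y^s$, $\log y$ or $-y^s$ according as $s>0$, $s=0$ or $s<0$. Put $h_s=d_s^{-1}$, $s_i=c_i-1$ and $\phi_i=d_{s_i}\circ\psi_i$. Since $\varphi_i'=2-\psi_i\psi_i''/(\psi_i')^2$, Assumption 3.3 says that $\psi_i\psi_i''+(s_i-1)(\psi_i')^2\le0$. The left side has the sign of $\phi_i''$. Hence $\phi_i$ belongs to the convex class
$$
\mathcal H_i=\{\text{concave nondecreasing functions }\mathcal U\to[d_{s_i}(\underline B_i),d_{s_i}(\bar B_i)]\}.
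$$

**Lemma 3.5.** For $\mathbf p,\mathbf q\in\mathcal P$,
$$
|\Gamma_i(\mathbf p_{-i})-\Gamma_i(\mathbf q_{-i})|\le\frac{\|g_i'\|_\infty}{\beta_i}\sum_{j\ne i}|\gamma_{ij}|\,|p_j-q_j|.
$$
In particular, there is a unique equilibrium $\mathbf p^*$.

The proof is in Appendix A.

## 4 The Algorithm

Fix an exploration length $\tau\asymp T^\xi$, where $\xi\in(0,1)$, and proportions $\kappa_i\in(0,1)$. Put $n_i^{(1)}=\kappa_i\tau$ and $n_i^{(2)}=(1-\kappa_i)\tau$, treated as positive integers.

**Algorithm 1 (SPE-BR, from BBSS).**

1. For $t\le\tau$, draw $\mathbf p^{(t)}$ independently from a law $\mathscr D$.
2. Seller $i$ regresses $y_i^{(t)}$ on the empirically centered prices over the first $n_i^{(1)}$ periods, obtaining $\widehat\theta_i$. Set $\widetilde\theta_i=\widehat\theta_i/\|\widehat\theta_i\|$, or any unit vector if $\widehat\theta_i=0$.
3. Seller $i$ sets $\widehat\psi_i=h_{s_i}\circ\widehat\phi_i$, where
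$$
\widehat\phi_i\in\operatorname*{argmin}_{\phi\in\mathcal H_i}\sum_{n_i^{(1)}<t\le\tau}\Big(y_i^{(t)}-h_{s_i}\big(\phi(\langle\widetilde\theta_i,\mathbf p^{(t)}\rangle)\big)\Big)^2.\tag{1}
$$
4. For $t>\tau$, seller $i$ posts a maximizer over $q\in\mathcal P_i$ of $q\,\widehat\psi_i(\langle\widetilde\theta_i,(q,\mathbf p_{-i}^{(t-1)})\rangle)$.

The results hold for any measurable choice of the optimizers.

**Remark 4.1 (Indices outside $\mathcal U$).** BBSS let $\mathscr D$ have unbounded support, although $\psi_i$ and the members of $\mathcal H_i$ are defined only on $\mathcal U$. Some convention is therefore necessary. We continue every function on $\mathcal U$ by its value at the nearest endpoint. This keeps demand in its assumed range, leaves (1) as written, and changes nothing for prices in $\mathcal P$. Appendix F treats the alternative of discarding such observations from (1).

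## 5 Regret Analysis

### 5.1 Estimation of the Model Parameters

BBSS take $\mathscr D$ elliptical, with a density generator satisfying $g(x+y)=g(x)g(y)$. Such a generator has the form $e^{-ax}$, so their assumption is the following.

**Assumption 5.1.** The law $\mathscr D$ is Gaussian with mean $\mathbf m$ and covariance $\Sigma$, whose eigenvalues lie in $[\varsigma_{\min},\varsigma_{\max}]\subset(0,\infty)$.

**Proposition 5.2.** Under Assumptions 3.1 and 5.1, $\mathbb E\|\widetilde\theta_i-\theta_i\|\lesssim(N/n_i^{(1)})^{1/2}$.

**Theorem 5.3.** Let $Z_i=\sup_{\mathbf p\in\mathcal P}|\widehat\psi_i(\langle\widetilde\theta_i,\mathbf p\rangle)-\psi_i(\langle\theta_i,\mathbf p\rangle)|$. Under Assumptions 3.1, 3.3 and 5.1,
$$
\mathbb EZ_i\lesssim\eta_i:=\Big(\frac{\log\tau}{n_i^{(2)}}\Big)^{2/5}+\Big(\frac{N\log\tau}{n_i^{(1)}}\Big)^{1/2}.
$$

These are proved in Appendices B–D.

### 5.2 Convergence to Equilibrium and Regret Bounds

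**Theorem 5.4 (Main theorem of BBSS).** Let Assumptions 3.1–3.4 and 5.1 hold, and run Algorithm 1 with fixed $\xi,\kappa_1,\dots,\kappa_N\in(0,1)$. Then the following hold for every seller $i$.

1. **Regret.**
$$
\operatorname{Reg}_i(T)\lesssim T^\xi+N^{3/2}T^{1-2\xi/5}(\log T)^{2/5}.
$$
2. **Convergence.** For $\tau+1\le t\le T$,
$$
\mathbb E\|\mathbf p^{(t)}-\mathbf p^*\|^2\lesssim N^{3/2}T^{-2\xi/5}(\log T)^{2/5}+L_\Gamma^{2(t-\tau-1)}.
$$
At $t=T$ the last term can be omitted.
3. **Optimal split.** Fix any positive constants $\mathscr B_j,\mathscr C_j$, for instance those of BBSS, and let $F_j(\kappa)=\mathscr C_j((1-\kappa)\tau)^{-2/5}+\mathscr B_jN^{1/2}(\kappa\tau)^{-1/2}$. Uniformly over the splits,
$$
\operatorname{Reg}_i(T)\lesssim\tau+NT\sqrt{\log\tau}\,\Big(F_i(\kappa_i)+\max_{j\ne i}F_j(\kappa_j)\Big).
$$
This bound has a unique minimizer $\kappa_i^\star\in(0,1)$, the solution of
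$$
4\mathscr C_i\tau^{1/10}\kappa^{3/2}=5\mathscr B_iN^{1/2}(1-\kappa)^{7/5}.\tag{2}
$$
Parts 1 and 2 also hold for these splits.

Taking $\xi=5/7$ gives regret $\widetilde O(N^{3/2}T^{5/7})$ and $\mathbb E\|\mathbf p^{(T)}-\mathbf p^*\|=\widetilde O(N^{3/4}T^{-1/7})$. The proof is in Appendix E.

**Remark 5.5 (Reading the statement).** As in BBSS, the optimality of $\kappa_i^\star$ refers to the upper bound and not to the exact regret. Hidden constants in both papers depend on $p_{\max}$. For the geometric term, BBSS absorb the factor $\sum_i\bar p_i^2$, whereas we absorb $N\max_i\bar p_i^2$. The two agree when the price caps are equal. Our factor reflects that Assumption 3.4 gives contraction in the maximum norm.

## 6 Future Research Directions

Lemma C.1 is deterministic. It would apply to adaptively chosen prices once its two interval conditions were verified. Doing so could be a first step toward a policy in which sellers choose their own exploration lengths.

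# Appendix

In Appendices A–D we fix a seller and drop the subscript $i$.

## A Proof of Lemma 3.5

The best response depends on the rivals' prices only through $v=\langle\gamma,\mathbf p_{-i}\rangle$. Call it $G(v)$. It is unique by Assumption 3.2, and hence continuous in $v$. If $G(v)$ is an interior price, the first-order condition reads $\varphi(v-\beta G(v))=v$, that is, $G(v)=g(v)/\beta$.

Suppose $G(v)\ne G(v')$. Between $v$ and $v'$ there is an interval at whose ends $G$ takes these two values, and inside which $G$ lies strictly between them. There $G=g/\beta$, so $|G(v)-G(v')|\le\|g'\|_\infty|v-v'|/\beta$. This proves the inequality. Banach's fixed point theorem in the maximum norm gives $\mathbf p^*$. ∎

## B Proof of Proposition 5.2

Write $n=n^{(1)}$. We may assume $n\ge N$, since $\|\widetilde\theta-\theta\|\le2$. With $\mathbf z_t=\mathbf p^{(t)}-\mathbf m$ and bars denoting sample means, the normal equations are $S\widehat\theta=\mathbf b$, where
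$$
S=\frac1n\sum_t\mathbf z_t\mathbf z_t^\top-\bar{\mathbf z}\bar{\mathbf z}^\top,\qquad\mathbf b=\frac1n\sum_t\mathbf z_ty^{(t)}-\bar{\mathbf z}\bar y .
$$
Gaussian integration by parts gives $\mathbb E[\mathbf z_ty^{(t)}]=\lambda\Sigma\theta$, where $\lambda=\mathbb E\psi'(\langle\theta,\mathbf p^{(t)}\rangle)\asymp1$. Put $X=\|S-\Sigma\|+\|\mathbf b-\lambda\Sigma\theta\|$.

If $X\le\varsigma_{\min}/2$, then $\|S^{-1}\|\lesssim1$ and
$$
\|\widetilde\theta-\theta\|\le\frac2\lambda\|\widehat\theta-\lambda\theta\|=\frac2\lambda\|S^{-1}(\mathbf b-\lambda S\theta)\|\lesssim X.
$$
Otherwise $\|\widetilde\theta-\theta\|\le2\lesssim X$.

For $n\ge N$ i.i.d. centered Gaussian vectors, $\mathbb E\|n^{-1}\sum_t\mathbf z_t\mathbf z_t^\top-\Sigma\|\le C\|\Sigma\|\sqrt{N/n}$ with $C$ absolute (Vershynin, 2018, Theorem 4.7.1). The other terms of $X$ are controlled by the second moments $\mathbb E\|\mathbf z_ty^{(t)}\|^2\lesssim N$, $\mathbb E\|\bar{\mathbf z}\|^2\lesssim N/n$ and $\mathbb E\bar y^2\lesssim1$. Hence $\mathbb EX\lesssim\sqrt{N/n}$. ∎

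## C A Deterministic Bound for $s$-Concave Least Squares

Write $h=h_s$. Its derivative is a positive multiple of $h^{1-s}$, so on the common range of the functions in $\mathcal H$ it is monotone and $h'\asymp1$. Also $0\le\phi'\lesssim1$ and $|\phi''|\lesssim1$ on $\mathcal U$.

Take any data $(w_t,y_t)\in\mathcal U\times\mathbb R$, $t=1,\dots,n$, and put $e_t=y_t-\psi(w_t)$. Let $Q_n$ denote averaging over $t$, so that $Q_n(I)$ is the fraction of the $w_t$ in $I$. Let $Q$ be a measure on $\mathcal U$ with density $\asymp1$ in the interior and mass $\gtrsim1$ at each endpoint.

**Lemma C.1.** Let $\delta>0$. Suppose that every interval $I\subset\mathcal U$, single points included, satisfies
$$
|Q_n(I)-Q(I)|\le\delta^2,\qquad|Q_n[e\mathbf 1_I]|\lesssim\delta^2\big(Q_n(I)+\delta\big).\tag{3}
$$
Then every minimizer $\widehat\phi$ of $\chi\mapsto Q_n[(y-h(\chi))^2]$ over $\mathcal H$ satisfies $\sup_{\mathcal U}|\widehat\phi-\phi|\lesssim\delta^2$.

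*Proof.* Since $\mathcal H$ is bounded, we may assume that $\delta$ is below a small constant. Then $Q_n(I)\asymp Q(I)$ for intervals with $Q(I)\gtrsim\delta$.

Interpolating $\widehat\phi$ linearly between the design points and the endpoints gives another minimizer. By (3), consecutive nodes are $O(\delta^2)$ apart. Since $\widehat\phi$ is monotone and $\phi$ is Lipschitz, it suffices to treat the interpolant. So let $\widehat\phi$ be piecewise linear. Its *knots* are the points where its slope drops, together with the endpoints of $\mathcal U$. Put
$$
f=\phi-\widehat\phi,\qquad M=\max\Big\{\delta^2,\ \max_{\mathcal U}(-f)\Big\}.
$$

**The first-order inequality.** Let $\Delta:\mathcal U\to[0,1]$ be unimodal with $Q_n\Delta\gtrsim\delta$. Since $h'(\widehat\phi)$ is monotone, positive and bounded,
$$
\Delta\,h'(\widehat\phi)=\int_0^1\!\!\int_0^C\mathbf 1\{\Delta>a,\ h'(\widehat\phi)>b\}\,db\,da
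$$
is a mixture of indicators of intervals. Thus (3) gives $|Q_n[e\Delta h'(\widehat\phi)]|\lesssim\delta^2Q_n\Delta$.

Suppose that, for one choice of sign, $\widehat\phi\pm\alpha\Delta\in\mathcal H$ for all small $\alpha>0$. Optimality gives $\pm Q_n[\Delta h'(\widehat\phi)(y-h(\widehat\phi))]\le0$. Here $y-h(\widehat\phi)=e+h(\phi)-h(\widehat\phi)$. By the mean value theorem, $h'(\widehat\phi)(h(\phi)-h(\widehat\phi))=\omega f$ for a function $\omega\asymp1$. Therefore
$$
\pm Q_n[\omega\Delta f]\lesssim\delta^2Q_n\Delta.\tag{4}
$$

**Step 1: raising the fit shows that $f\lesssim M$.** Fix $u\in\mathcal U$. Taylor's formula for $\phi$ and a supporting line of $\widehat\phi$ give a number $k$ such that
$$
f(v)\ge f(u)+k(v-u)-C(v-u)^2\qquad(v\in\mathcal U).
$$
Let $J$ be whichever of $[u,u+\delta]\cap\mathcal U$ and $[u-\delta,u]\cap\mathcal U$ makes the linear term nonnegative. Then $K:=\min_Jf\ge f(u)-C\delta^2$. Also $Q(J)\gtrsim\delta$, since $J$ has length $\delta$ or contains an endpoint.

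It suffices to prove $K\lesssim M$ when $K>0$. If $\widehat\phi$ is constant to the right of $J$, extend $J$ to the right endpoint of $\mathcal U$. This does not change $K$, because $\phi$ is nondecreasing.

Let $\Delta$ be the trapezoid that equals $1$ on $J$, falls linearly to $0$ at the nearest knot outside $J$ on each side, and vanishes beyond. There is no ramp on a side where $J$ reaches the endpoint. For small $\alpha>0$, the function $\widehat\phi+\alpha\Delta$ lies in $\mathcal H$:

- It is concave, since the convex corners of $\Delta$ are at knots.
- It is nondecreasing, since $\widehat\phi$ has positive slope on the descending ramp.
- It stays in range, since $\Delta\ge0$ and, at the right endpoint, either $\Delta=0$ or $\widehat\phi<\phi$.

The function $f+M$ is nonnegative on $\mathcal U$, at least $K$ on $J$, and concave on each ramp, where $\widehat\phi$ is affine. Hence $f+M\ge K\Delta$, and (4) yields
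$$
K\,Q_n[\Delta^2]\lesssim Q_n[\omega\Delta(f+M)]\lesssim M\,Q_n\Delta .
$$
Half of each ramp lies in $\{\Delta\ge\frac12\}$, so $Q\{\Delta>0\}\lesssim Q\{\Delta\ge\frac12\}$. Both sets are intervals containing $J$, so the same holds for $Q_n$. Thus $Q_n\Delta\lesssim Q_n[\Delta^2]$, and $K\lesssim M$.

**Step 2: cutting the fit shows that $M\lesssim\delta^2$.** We may assume $M=-f(u_0)$ for some $u_0$. Let $\ell\ge\phi$ be the tangent to $\phi$ at $u_0$. The function $D=\widehat\phi-\ell$ is concave, with $D\le-f\le M$ and $D(u_0)=M$.

Let $u_1$ be the point at distance $\delta$ from $u_0$ in the direction of the farther endpoint. Step 1 gives $D(u_1)\ge-f(u_1)-C\delta^2\ge-C'M$. By concavity, $D\ge3M/4$ on an interval of length $\gtrsim\delta$. The unimodal function $\Delta=(2D/M-1)_+$ therefore takes values in $[0,1]$ and has $Q_n\Delta\gtrsim\delta$. Moreover,
$$
\widehat\phi-\tfrac M2\Delta=\min\{\widehat\phi,\ \ell+\tfrac M2\}\in\mathcal H .
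$$
As $\mathcal H$ is convex, (4) holds with the minus sign. Wherever $\Delta>0$ we have $-f\ge D>M/2$. Hence $M\,Q_n\Delta\lesssim\delta^2Q_n\Delta$, that is, $M\lesssim\delta^2$.

Together the two steps give $|f|\lesssim\delta^2$. ∎

## D Proof of Theorem 5.3

Condition on the first $n^{(1)}$ periods, and let $t$ range over the remaining $n=n^{(2)}$ exploration periods. Let $w_t$ be the projection of $\langle\widetilde\theta,\mathbf p^{(t)}\rangle$ onto $\mathcal U$. By Remark 4.1, (1) is the problem of Lemma C.1. The $w_t$ are i.i.d. with a projected Gaussian law $Q$, which has the required properties uniformly over unit vectors $\widetilde\theta$. Define
$$
\rho=\Big(\frac{\log\tau}n\Big)^{1/5},\qquad\delta^2=\rho^2+\|\widetilde\theta-\theta\|+\max_t|\langle\widetilde\theta-\theta,\mathbf p^{(t)}\rangle|.
$$
Since $\psi$ is Lipschitz, $|e_t-\varepsilon^{(t)}|\lesssim\delta^2$.

An empirical distribution function is uniformly within $x$ of the true one, except with probability $2e^{-2nx^2}$ (Massart, 1990). Taking $x=\rho^2/2$ gives the first condition in (3), except with probability $O(1/n)$.

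Given the prices, intervals pick out at most $n^2$ nonempty subsets of the data. By the sub-Gaussian tail bound and a union bound, except with probability $2/\tau$, all intervals $I$ satisfy
$$
|Q_n[\varepsilon\mathbf 1_I]|\le\sigma\sqrt{6\rho^5Q_n(I)}\lesssim\rho^2\big(Q_n(I)+\rho\big).
$$
With the bound on $e_t-\varepsilon^{(t)}$, this gives the second condition in (3).

On these two events, Lemma C.1 yields $Z\lesssim\delta^2+p_{\max}\|\widetilde\theta-\theta\|\lesssim\delta^2$. Off them, $Z\le\bar B$.

The variables $\langle\widetilde\theta-\theta,\mathbf p^{(t)}\rangle$ are conditionally Gaussian, with mean and standard deviation $O(\|\widetilde\theta-\theta\|)$. Their largest absolute value thus has conditional mean $O(\|\widetilde\theta-\theta\|\sqrt{\log\tau})$. By Proposition 5.2,
$$
\mathbb EZ\lesssim\frac1n+\mathbb E\delta^2\lesssim\rho^2+\sqrt{\log\tau}\;\mathbb E\|\widetilde\theta-\theta\|\lesssim\eta .\qquad∎
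$$

## E Proof of Theorem 5.4

Put $\bar\eta=\max_i\eta_i$. For $t\ge\tau+2$ we have $\mathbf p^{(t-1)}\in\mathcal P$. The estimated revenue is within $\bar p_iZ_i$ of the true revenue on $\mathcal P$, so
$$
\operatorname{rev}_i(q\mid\mathbf p_{-i}^{(t-1)})-\operatorname{rev}_i(p_i^{(t)}\mid\mathbf p_{-i}^{(t-1)})\lesssim Z_i\qquad(q\in\mathcal P_i).\tag{5}
$$
Taking $q$ to be the best response and using strong concavity gives
$$
|p_i^{(t)}-\Gamma_i(\mathbf p_{-i}^{(t-1)})|^2\lesssim Z_i.\tag{6}
$$

**Convergence.** Let $a_t=\max_i(\mathbb E|p_i^{(t)}-p_i^*|^2)^{1/2}$. Lemma 3.5, (6), Theorem 5.3 and Minkowski's inequality give $a_t\le C\sqrt{\bar\eta}+L_\Gamma a_{t-1}$ for $t\ge\tau+2$. Since $a_{\tau+1}\le\max_i\bar p_i$, for all $t\ge\tau+1$,
$$
\mathbb E\|\mathbf p^{(t)}-\mathbf p^*\|^2\le Na_t^2\lesssim N\bar\eta+\big(N\max_i\bar p_i^2\big)L_\Gamma^{2(t-\tau-1)}.\tag{7}
$$

**Regret.** Each of the first $\tau+1$ periods costs $O(1)$ in expectation. For $t\ge\tau+2$, write
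$$
R(x,v)=x\psi_i(v-\beta_ix),\quad v_t=\langle\gamma_i,\mathbf p_{-i}^{(t)}\rangle,\quad p=p_i^{(t)},\quad q=\Gamma_i(\mathbf p_{-i}^{(t)}).
$$
The loss in period $t$ is $W_t=R(q,v_t)-R(p,v_t)\ge\mu_i(q-p)^2/2$. The mixed derivative $\partial_x\partial_vR=\psi_i'-\beta_ix\psi_i''$ is bounded over feasible prices. So (5) gives
$$
W_t\lesssim Z_i+|q-p|\,|v_t-v_{t-1}|\lesssim Z_i+\sqrt{W_t}\,\|\mathbf p^{(t)}-\mathbf p^{(t-1)}\| .
$$
Consequently,
$$
W_t\lesssim Z_i+\|\mathbf p^{(t)}-\mathbf p^*\|^2+\|\mathbf p^{(t-1)}-\mathbf p^*\|^2.\tag{8}
$$
Taking expectations and summing with (7), we obtain
$$
\operatorname{Reg}_i(T)\lesssim\tau+NT\bar\eta.\tag{9}
$$
For fixed splits, $\bar\eta\lesssim\sqrt N(\log\tau/\tau)^{2/5}$. Parts 1 and 2 now follow from (9) and (7). At $t=T$ the geometric term is exponentially small, since $\tau=o(T)$.

**Optimal split.** The constant in (9) does not depend on the splits, and $\eta_j\lesssim\sqrt{\log\tau}\,F_j(\kappa_j)$. This gives the bound in part 3. The function $F_i$ is strictly convex and tends to infinity at $0$ and $1$. Its unique minimizer solves $F_i'=0$, which is (2).

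Finally, (2) forces $\kappa_i^\star\gtrsim\tau^{-1/15}$ and $1-\kappa_i^\star\gtrsim N^{-5/14}$. So $\bar\eta\lesssim\sqrt N(\log\tau/\tau)^{2/5}$ for these splits too. ∎

## F Remarks on the Domain Convention

This appendix is not used above. In the *discarding variant*, $\psi_i$ has any bounded, nondecreasing, Lipschitz extension to $\mathbb R$, and observations with $\langle\widetilde\theta_i,\mathbf p^{(t)}\rangle\notin\mathcal U$ are dropped from (1). Constants may then depend on the extension.

### F.1 The theorem in the discarding variant

**Proposition F.1.** In the discarding variant, part 2 of Theorem 5.4 holds. Parts 1 and 3 hold for seller $i$ whenever $d_i:=p_{\max}-|\langle\theta_i,\mathbf p^*\rangle|>0$, with constants also depending on $d_i$.

By Cauchy–Schwarz, $d_i=0$ only if $\mathbf p^*=(\bar p_j)_j$ and $\theta_i=-\mathbf p^*/p_{\max}$.

*Proof.* Appendices A and B are unchanged. In Appendices C and D, restrict the empirical and true laws of the estimated index to $\mathcal U$, without renormalizing. The endpoint masses were used only to get $Q(J)\gtrsim\delta$. Step 1 therefore still applies at distance at least $\delta$ from the endpoints, which is all that Step 2 needs.

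Reset $\delta=1$ off the two events of Appendix D, so that still $\mathbb E\delta^2\lesssim\eta_i$. Call $\mathbf p\in\mathcal P$ *inner* if $\langle\theta_i,\mathbf p\rangle$ is at distance at least $3\delta$ from the endpoints. For small $\delta$, this margin covers the $O(\delta^2)$ shifts due to interpolation and to the index error. So the estimated revenue exceeds the true revenue by at most $C\delta^2$ on all of $\mathcal P$, and falls short by at most $C\delta^2$ at inner points. Thus (5) holds, with $\delta^2$ in place of $Z_i$, whenever $(q,\mathbf p_{-i}^{(t-1)})$ is inner.

Let $z=|p_i^{(t)}-\Gamma_i(\mathbf p_{-i}^{(t-1)})|$, and let $q$ be the midpoint of these two prices. Its index is at distance at least $\beta_iz/2$ from the endpoints. If it is not inner, then $z\lesssim\delta$. If it is inner, strong concavity and (5) give $\mu_iz^2/4\lesssim\delta^2$. Hence (6) holds with $\delta^2$ in place of $Z_i$, and (7) follows.

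If $(\Gamma_i(\mathbf p_{-i}^{(t)}),\mathbf p_{-i}^{(t-1)})$ is inner, (8) follows as before. Otherwise $d_i\lesssim\delta+\|\mathbf p^{(t)}-\mathbf p^*\|+\|\mathbf p^{(t-1)}-\mathbf p^*\|$, and (8) holds because $W_t\lesssim1$. The rest of Appendix E is unchanged. ∎

### F.2 The exception cannot be removed

Convex least squares is known to behave badly at the edge of the design (Ghosal and Sen, 2017). In the discarding variant this can affect the regret.

**Proposition F.2.** Take $N=1$, $\mathcal P=[0,1]$, $\psi(u)=3+u$ on $\mathcal U$, $s=1$ and $[\underline B,\bar B]=[1,5]$. Let the exploration prices and noises be standard Gaussian, and fix $\kappa$. The discarding variant, with a piecewise linear minimizer, has $\operatorname{Reg}(T)\gtrsim T^{1-\xi/3}$ for large $T$. At $\xi=5/7$ this is $T^{16/21}\gg T^{5/7}$.

*Proof.* Condition on $\widetilde\theta=-1$, which has probability $1-o(1)$. Use the coordinate $x=1-p\in[0,2]$, so that $\phi(x)=2+x$. Put $n=n^{(2)}$ and $r=n^{-1/3}$.

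Posting the price $1-x$ loses $x+x^2$ per period. If the right slope $\widehat\phi'(r)$ exceeds $10$, then $(1-x)\widehat\phi(x)$ is strictly increasing on $[0,r]$, and each exploitation period loses at least $r$. We show that this has probability bounded away from zero.

Fix a large $A\ge1$; the implicit constants below do not depend on it. Put $\zeta_t=\varepsilon^{(t)}+A(2r-x_t)_+$, so that
$$
y-\widehat\phi=f+\zeta-A(2r-x)_+ .
$$
Condition on a design satisfying the first inequality in (3), where now $\delta^2=\rho^2=o(r)$. Consider the event
$$
|Q_n[\zeta\mathbf 1_{[0,x]}]|\le C_0\,r(x+r)\qquad\text{for all }x\in[0,2].\tag{10}
$$
If the $\zeta_t$ were centered, Kolmogorov's inequality on the intervals $[0,2^kr]$, $k\ge0$, would bound its failure probability by $C\sum_k2^{-k}/C_0^2$. This is at most $1/2$ for a large constant $C_0$.

The actual mean vector $\nu$ of the retained $\zeta_t$ has $\|\nu\|^2\lesssim A^2nr^3=A^2$. By Cauchy–Schwarz applied to the Gaussian likelihood ratio, (10) has probability at least $e^{-\|\nu\|^2}/4$. So, with probability bounded away from zero, (10) and both events of Appendix D hold. Then $M\lesssim\rho^2\le r$, by the proof of Proposition F.1. Suppose that in addition $\widehat\phi'(r)\le10$, and put $F=f(2r)$.

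*Raising.* If $F\ge r$, then $f\ge F/2$ on $J=[2r,2r+F/20]$. Build the trapezoid $\Delta$ of Step 1 on $J$, and let $b$ be the right end of its support. Then $b\gtrsim F$, $Q_n[\Delta^2]\asymp Q_n\Delta\asymp b$ and $f+M\ge F\Delta/2$. The inequality $Q_n[\Delta(y-\widehat\phi)]\le0$ and (10) give $Fb\lesssim rb+Ar^2$. Hence, in all cases, $F\lesssim\sqrt A\,r$.

*Cutting.* Let $\ell(x)=\widehat\phi(2r)-11(2r-x)$. For large $n$ we have $\ell\ge1$, so $\min\{\widehat\phi,\ell\}\in\mathcal H$. The unimodal function $D=(\widehat\phi-\ell)_+$ vanishes beyond $2r$, is at most $22r$, and is at least $2r-x$ on $[r,2r]$. Where $D>0$ we have $f\le F+22r$. The inequality $Q_n[D(y-\widehat\phi)]\ge0$ and (10) give
$$
Ar^3\lesssim A\,Q_n[D\,(2r-x)_+]\le Q_n[Df]+Q_n[D\zeta]\lesssim\sqrt A\,r^3 .
$$
This is false for large $A$. Therefore $\widehat\phi'(r)>10$ on the event considered. ∎
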